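# Signal thresholds for conditional distance correlation screening without a lower bound on the predictor variances

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional distance correlation sure independence screening (CDC-SIS) ranks $p$ predictors by their mean squared conditional distance correlation with the response, given a $q$-dimensional variable $W$. We find the smallest value of this utility at which screening is possible when the conditional variances of the predictors are not bounded below. We assume that $W$ has a density bounded above and below, that the response is bounded and conditionally nondegenerate, and that its joint conditional distribution function with each active predictor is $\beta$-Hölder in $w$. A flatness condition is added when $\beta>2$. If $2\log n\le\log p\le n^\nu$ with $\nu<q/(\beta+q)$, the threshold has exact order
$$\left\{n^{-(2\beta+q)/(\beta+q)}\sqrt{\log p}\right\}^{2\beta/(4\beta+q)},$$
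which is $(\log p/n^3)^{1/5}$ for $\beta=q=1$. For $\beta\le2$ we show that CDC-SIS misses this threshold by a power of $n$ at every bandwidth $n^{-\gamma}$, $0<\gamma<1/q$. When $\gamma<1/(\beta+q)$, it can discard a predictor whose utility is at least $1/2$.

**Keywords** Conditional distance correlation · Sure screening property · Minimax lower bound · Rare predictors · Bandwidth

## 1 Introduction

When the number of predictors $p$ is exponential in a power of the sample size $n$, an analysis usually starts by discarding most of them. Fan and Lv (2008) did this with the Pearson correlation and introduced the sure screening property. Li et al. (2012) removed the regression model by using the distance correlation of Székely et al. (2007).

Often a variable $W$ is already known to affect the response. Liu et al. (2014) adjusted for it through the conditional Pearson correlation. Liu and Wang (2018) and Wen et al. (2018) used the conditional distance correlation of Wang et al. (2015). For scalar $W$ and bandwidth $n^{-\gamma}$, Liu and Wang state that CDC-SIS retains all active predictors with utility of order at least $n^{-\kappa}$, provided $\kappa<\gamma<1/2$ and $\log p=o(n^{\gamma-\kappa})$. They also remark that the choice of bandwidth matters little.

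Their utility is the mean of a ratio, and their conditions put no lower bound on its denominator. This generality is attractive, since it admits rare indicators and predictors whose spread comes from a few extreme values. How far can $\kappa$ and $p$ be increased while keeping it?

Some smoothness in $w$ is needed, in view of Shah and Peters (2020). With smoothness, the testing literature suggests several different answers. Consider the Lipschitz case with scalar $W$.

- Unnormalized dependence between discrete variables is detectable at size $n^{-2/5}$ (Neykov et al. 2021), which is the rate of Ingster (1987). Squaring suggests $\kappa=4/5$.
- For a rare binary predictor the utility resembles a squared Hellinger distance. The one-sample Hellinger rate of Gerber and Polyanskiy (2024) suggests $\kappa=2/3$.
- Comparing two distributions on $k$ points at squared Hellinger distance $\rho$ takes at most of order $k^{3/4}/\rho$ observations (Diakonikolas and Kane 2016; Daskalakis et al. 2018). Using $k\asymp1/\rho$ bins suggests $\kappa=4/7$.

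We show that, for a regular design, a bounded nondegenerate response and $\log p\asymp n^\nu$, the critical exponent in this case is $\min\{(3-\nu)/5,\,1-\nu\}$. We obtain the corresponding result in every dimension and for every smoothness $\beta$, with a flatness condition when $\beta>2$. The lower bound uses binary variables. The matching procedure allows real-valued predictors with only a finite conditional mean, and needs no smoothness of the inactive ones. For $\beta\le2$ and boundedly many active predictors, we also find the best exponent for CDC-SIS itself. In the Lipschitz case it fails at every $\gamma<1/2$, so Theorem 1 of Liu and Wang (2018) does not hold under its stated conditions.

Two ideas come from discrete distribution testing: hiding a signal among heavier uninformative cells (Batu et al. 2013), and reweighting by pilot counts (Diakonikolas and Kane 2016). The level $n^{-\beta/(\beta+q)}$, below which a smooth intensity cannot be learned, is familiar from density estimation (Patschkowski and Rohde 2016). Our statistic is a quadratic form in residuals, as in Fan and Li (1996).

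Section 2 gives the procedure and the results. Section 3 describes the examples behind the lower bounds. The regularity conditions and proofs are in the Appendix.

## 2 Independence screening without a variance bound

### 2.1 The methodology

We observe $n$ independent copies of $(X_1,\dots,X_p,Y,W)$, where $Y\in[0,1]$, $W\in[0,1]^q$, and each $X_j$ is real with a finite conditional mean. Write $P_w$ and $E_w$ for probability and expectation given $W=w$. By Plancherel's theorem, the squared conditional distance covariance is
$$D^2(X,Y|w)=4\iint\{P_w(X\le x,Y\le y)-P_w(X\le x)P_w(Y\le y)\}^2\,dx\,dy.\tag{1}$$
With $D(X|w)=\{D^2(X,X|w)\}^{1/2}$ and $0/0=0$, the utility of Liu and Wang is
$$\rho_j^*=E\rho_j^2(W),\qquad \rho_j^2(w)=\frac{D^2(X_j,Y|w)}{D(X_j|w)D(Y|w)}.$$
It vanishes exactly when $X_j$ and $Y$ are independent given $W$. For binary variables, $\rho_j^2(w)$ is the squared conditional Pearson correlation.

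Call $\mathcal A=\{j:\rho_j^*>0\}$ the active set. Let $\mathcal P(\rho)$ be the class of laws such that

- the design is regular, and $Y$ is conditionally nondegenerate with a $\beta$-Hölder conditional distribution function (conditions (C1) and (C2));
- $|\mathcal A|\le n$, and each $j\in\mathcal A$ has $\rho_j^*\ge\rho$ and satisfies the $\beta$-Hölder condition (C3), which includes flatness when $\beta>2$.

The predictors may depend on one another arbitrarily. Throughout, $p\ge n^2$. Put
$$L=\log p,\qquad u=n^{-\beta/(\beta+q)},\qquad r=(u\sqrt L/n)^{2\beta/(4\beta+q)}.$$
Then $r/u=\{L/(nu)\}^{\beta/(4\beta+q)}$, so $r\le u$ exactly when $L\le nu=n^{q/(\beta+q)}$. In that case, divide $[0,1]^q$ into large cubes $B$ of side $H=1/\lceil u^{-1/\beta}\rceil$. Divide each $B$ into small cubes $Q$ of side $\ell=H/(4\lceil Hr^{-1/\beta}\rceil)$. Thus
$$H^\beta\asymp u,\qquad \ell^\beta\asymp r,\qquad nH^qu\asymp1,\qquad n^2\ell^qr^4\asymp Lu^2.\tag{2}$$
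Let $b(w)$ be a vector of orthonormal polynomials on $[0,1]^q$ spanning the polynomials of degree less than $\beta$. Let $b_Q$ be $b$ composed with the affine map from $Q$ onto $[0,1]^q$.

Split the data into a pilot half and a main half. Define
$$\Phi(y)=1\{y\le\cdot\}\in L^2[0,1],\qquad \mu(w)=E_w\Phi(Y).$$
From the pilot half, estimate $\mu$ by least squares with polynomials of degree less than $\beta$ on cubes of side $1/\lceil n^{1/(2\beta+q)}\rceil$. Call the estimate $\hat\mu$, and put $\hat\varepsilon_i=\Phi(Y_i)-\hat\mu(W_i)$ and $\eta=n^{-\beta/(2\beta+q)}\log n$.

Now fix a predictor, and write $X_i$ for its value in observation $i$. In each $B$, let $m=m_B$ be a median of its pilot values, or zero if there are none. For $t\ne0$ set
$$I_t=\{x:(x-m)/t\ge1\},\qquad \tau_t(x)=\frac{t}{x-m}1\{x\in I_t\}.\tag{3}$$
Let $N_B(t)$ be one plus the number of pilot observations with $W_i\in B$ and $X_i\in I_t$. Define
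$$\omega_B(t)=N_B(t)^{-2}+\theta N_B(t)^{-1},\qquad \theta=(r/u)\log n .$$
For distinct main observations $i,k$ in the same small cube $Q\subset B$, put
$$A_{ik}=b_Q(W_i)^\top b_Q(W_k)\int\tau_t(X_i)\tau_t(X_k)\,\omega_B(t)\frac{dt}{|t|}.$$
All other entries of $A$ are zero. A pair receives the most weight when both values are extreme relative to the pilot sample and are of similar size.

The statistic and threshold for this predictor are
$$U=\sum_{i\ne k}A_{ik}\langle\hat\varepsilon_i,\hat\varepsilon_k\rangle,\qquad
\Theta=C_0\big(\|A\|_F\sqrt L+\|A\|_\infty L\big)+2\eta^2|A|_1.$$
Here $\|A\|_F$ is the Frobenius norm, $\|A\|_\infty$ is the largest absolute row sum, $|A|_1=\sum_{i,k}|A_{ik}|$, and $C_0$ is a large absolute constant. We select
$$\hat{\mathcal M}=\{j:U_j>\Theta_j\}.$$
The procedure takes $\beta$ as known.

### 2.2 Sure screening property

**Theorem 1** *Let $\beta>0$ and $n^2\le p\le e^n$. For each $\alpha>0$ there is $c>0$ such that the following holds for all large $n$. For every rule that selects a set $\mathcal S$ of at most $\sqrt p$ predictors, some law in $\mathcal P(c\max\{r,L/n\})$ has*
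$$P(\mathcal A\subset\mathcal S)\le\alpha .$$
*Under this law $W$ is uniform, all other variables are binary, and $|\mathcal A|=1$.*

**Theorem 2** *Let $\beta>0$, $\nu<q/(\beta+q)$ and $n^2\le p\le\exp(n^\nu)$. Assume (C1) and (C2). There are constants $C_1,C$ such that:*

1. *with probability at least $1-C/n$, $\hat{\mathcal M}$ contains no $j$ with $\rho_j^*=0$;*
2. *each predictor that satisfies (C3) and $\rho_j^*\ge C_1r$ belongs to $\hat{\mathcal M}$ with probability at least $1-C/n^2$.*

*In particular, $P(\hat{\mathcal M}=\mathcal A)\ge1-2C/n$ uniformly on $\mathcal P(C_1r)$.*

In this range, therefore, the active set is recovered exactly above a constant multiple of $r$. Below a smaller multiple, even a list of $\sqrt p$ candidates can miss a single active predictor.

**Corollary 1** *Let $\log p\asymp n^\nu$ with $0<\nu<1$, and put*
$$\kappa^*=\min\left\{\frac{\beta}{4\beta+q}\Big(\frac{4\beta+2q}{\beta+q}-\nu\Big),\ 1-\nu\right\}.$$
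*If $0<\kappa<\kappa^*$, some rule recovers $\mathcal A$ with probability tending to one uniformly on $\mathcal P(n^{-\kappa})$. If $\kappa>\kappa^*$, the worst-case probability of retaining $\mathcal A$ tends to zero for every rule that selects at most $\sqrt p$ predictors.*

*Remark 1* Liu and Wang's range is $\kappa+\nu<1/2$. By Corollary 1, all of it is attainable on our classes if and only if $\beta/q\ge(1+\sqrt{17})/8\approx0.64$. For $\nu\ge q/(\beta+q)$ we determine only the exponent, and not the exact order of the threshold.

### 2.3 The range of CDC-SIS

Let $K\ge0$ be bounded, vanish outside $[-1,1]^q$, and be bounded away from zero on $[-1/2,1/2]^q$. The Epanechnikov kernel qualifies. Let $\hat\rho_j^2(w)$ be the squared distance correlation between the $j$th predictor and $Y$ under the empirical law with weights $a_k(w)\propto K\{(w-W_k)/h\}$. CDC-SIS ranks the predictors by $\hat\rho_j^*=n^{-1}\sum_i\hat\rho_j^2(W_i)$.

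**Theorem 3** *Let $0<\beta\le2$, $h=n^{-\gamma}$ with $0<\gamma<1/q$, $\log p\asymp n^\nu$ with $0<\nu<1$, and $\kappa>0$. Consider the laws in $\mathcal P(n^{-\kappa})$ with $1\le|\mathcal A|\le s$, where $s$ is fixed.*

1. *If $\gamma>1/(\beta+q)$ and $\kappa<\min\{1-q\gamma,1-\nu\}$, CDC-SIS ranks all active predictors above all inactive ones with probability tending to one, uniformly.*
2. *If $\gamma<1/(\beta+q)$ or $\kappa\ge1-q\gamma$, the worst-case probability that $\mathcal A$ lies in the top half of the ranking tends to zero. In the first case this happens with a bounded predictor that has $\rho_j^*\ge1/2$ and $\hat\rho_j^*=O_P\{1/(nh^q)\}$.*

Together with Theorem 1, this shows that the best exponent for CDC-SIS in this setting is $\min\{\beta/(\beta+q),1-\nu\}$. It equals $\kappa^*$ exactly when $\nu\ge q/(\beta+q)$.

**Table 1** Critical exponents as $\nu\downarrow0$

| $(\beta,q)$ | CDC-SIS, best bandwidth | Best procedure | Ingster's $4\beta/(4\beta+q)$, for comparison |
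|---|---|---|---|
| $(1,1)$ | $1/2$ | $3/5$ | $4/5$ |
| $(2,1)$ | $2/3$ | $20/27$ | $8/9$ |
| $(1,2)$ | $1/3$ | $4/9$ | $2/3$ |

*Remark 2* Take $\beta=q=1$ and $\kappa<\gamma<1/2$. The laws in part 2 vary with $n$, but they satisfy all the conditions of Liu and Wang (2018) with fixed constants. The active predictor has $\rho_j^*\ge1/2$ and $\hat\rho_j^*=o_P(n^{-\kappa})$. Both conclusions of their Theorem 1 therefore fail along this sequence. For $\beta=2$ and $q=1$, failure still occurs whenever $\gamma<1/3$, which includes the usual bandwidth $n^{-1/5}$.

## 3 Examples

In each example, $W$ is uniform, $Y$ is a fair $\{0,1\}$ variable independent of $W$, and the predictors are independent given $(Y,W)$. There is one active predictor $X_J$. It is also the only predictor on which the law of $Y$ given $(X_1,\dots,X_p,W)$ depends, so $\mathcal A$ agrees with the active set of Liu and Wang.

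*Example 1* Suppose $r\le u$. Let $\psi:\mathbb R^q\to[0,1]$ be smooth, supported inside $(0,1)^q$, and equal to one on $[1/4,3/4]^q$. By taking a high power, we may assume that $\psi^{1/\beta}$ is Lipschitz. Let $\psi_B$ and $\psi_Q$ be its copies on $B$ and $Q$, and let $B^\circ$ be the concentric cube with half the side of $B$. For $0<a\le1$, $\zeta_{jB}\in\{0,1\}$ and $\sigma_Q\in\{\pm1\}$, put
$$\pi_j=ar+u\sum_B\zeta_{jB}\psi_B,\qquad g=ar\sum_B(1-\zeta_{JB})\sum_{Q\subset B^\circ}\sigma_Q\psi_Q,$$
$$P(X_j=1\mid Y,W=w)=\pi_j(w)+1\{j=J\}(2Y-1)g(w).$$
A cube with $\zeta_{JB}=1$ carries no signal and has a bounded expected number of ones, so it cannot be reliably recognized. Such cubes mask the signal without lowering the utility in the other cubes.

*Example 2* Let $P(X_J=1\mid Y,W)=\{1+(2Y-1)\sqrt\rho\}/2$, where $0<\rho\le1$. Then $\rho_J^*=\rho$.

*Example 3* Let $\chi:\mathbb R\to[0,1]$ be smooth, 1-periodic, zero on $[0,1/2]$ and not identically zero. Given $W=w$, let $Z$ be Bernoulli with mean $h^\beta\chi(\lceil2/h\rceil w_1)$, independent of $Y$. Put $X_J=Z+\delta Y$ with $0<\delta<1$. On half of $[0,1]^q$ we have $X_J=\delta Y$, so $\rho_J^*\ge1/2$ for every $\delta$.

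## Appendix

Let $\mathcal H(\beta,M)$ consist of the functions on $\mathbb R^q$ whose partial derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $M$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $M$. The conditions refer to a version of $P_w$ defined for all $w\in\mathbb R^q$.

(C1) The density of $W$ lies between $1/M$ and $M$ on $[0,1]^q$.

(C2) $Y\in[0,1]$, $D(Y|w)\ge1/M$, and $w\mapsto P_w(Y\le y)$ is in $\mathcal H(\beta,M)$ for every $y$.

(C3) For every closed half-line $I$ and every $y$, the function $w\mapsto P_w(X_j\in I,Y\le y)$ is in $\mathcal H(\beta,M)$. If $\beta>2$, we also require
$$P_{w'}(X_j\in I)\le M\{P_w(X_j\in I)+|w-w'|^\beta\}\quad\text{for all }w,w'.\tag{4}$$

Condition (4) is a flatness condition in the spirit of Ray and Schmidt-Hieber (2017). We fix $M\ge M_0(\beta,q)$, large enough for the examples to satisfy (C1)–(C3) when $n$ is large. This is possible because their probabilities are affine in sums of disjoint bumps, each of height at most a constant times its width to the power $\beta$. In Example 1, (4) follows from the Lipschitz property of $\psi^{1/\beta}$. Example 3 is used only for $\beta\le2$.

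Below, $n$ is large, and $c,C$ are positive constants depending only on $\beta,q,M,\nu$ and, in Theorem 3, on $K,\gamma,\kappa$. Put $\varepsilon=\Phi(Y)-\mu(W)$, so that $|\varepsilon(y)|\le1$ for all $y$.

**Lemma 1** *If $\beta\le2$ and $0\le g\in\mathcal H(\beta,M)$, then*
$$|g(w+z)-g(w)|^2\le C|z|^\beta\{g(w)+|z|^\beta\}.$$
*Hence (C3) implies (4), with another constant, also for $\beta\le2$.*

*Proof* The case $\beta\le1$ is immediate. Otherwise we use the argument of Glaeser (1963). For $a\ge1$,
$$0\le g(w\pm az)\le g(w)\pm a\nabla g(w)^\top z+Ca^2|z|^\beta.$$
Thus $|\nabla g(w)^\top z|\le g(w)/a+Ca|z|^\beta$. Take $a^2=1+g(w)/|z|^\beta$ and apply Taylor's formula. □

**Lemma 2** *Fix $w$ and a center $m$ in (3). Put $v=D(X|w)$ and*
$$S_w(t)=P_w(X\in I_t),\quad G_w(t)=E_w[1\{X\in I_t\}\varepsilon],\quad T_w(t)=E_w[\tau_t(X)\varepsilon].$$

*(a) We have $v^2\le16\int|t|S_w(t)^2dt$. If $P_w(X\le m)\ge\alpha$ and $P_w(X\ge m)\ge\alpha$, then $2\alpha|t|S_w(t)\le v$.*

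*(b) We have $D^2(X,Y|w)=4\int\|G_w(t)\|^2dt\le36\int\|T_w(t)\|^2dt$.*

*(c) Under (C2) and (C3), on each cube of side $\ell$ the map $w\mapsto T_w(t)$ is within $C\ell^\beta$ of an $L^2[0,1]$-valued polynomial of degree less than $\beta$.*

*Proof* (a) Let $F$ be the distribution function of $X$ under $P_w$. By (1),
$$v^2=4\iint\big[F(x\wedge x')\{1-F(x\vee x')\}\big]^2dx\,dx'.$$
At $(m+t,m+t')$ the bracket is at most $\min\{S_w(t),S_w(t')\}$, which gives the first bound. When $x$ and $x'$ both lie strictly between $m$ and $m+t$, it is at least $\alpha S_w(t)$, which gives the second.

(b) The equality follows from (1) and $E_w\varepsilon=0$. Direct integration gives
$$1_{I_t}=\tau_t+\int_1^\infty\tau_{at}\frac{da}{a},\qquad \tau_t=1_{I_t}-\int_1^\infty1_{I_{at}}\frac{da}{a^2}.$$
The first identity and Minkowski's inequality, as in the proof of Hardy's inequality, give
$$\|G_w\|_{L^2(dt)}\le\Big(1+\int_1^\infty a^{-3/2}da\Big)\|T_w\|_{L^2(dt)}=3\|T_w\|_{L^2(dt)}.$$

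(c) The function $G_w(t)(y)=P_w(X\in I_t,Y\le y)-P_w(X\in I_t)P_w(Y\le y)$ is in $\mathcal H(\beta,C)$, uniformly in $t$ and $y$. Use Taylor's formula and the second identity. □

**Lemma 3** *Let $N(I)$ count the points in $I$ among $n_0$ independent draws from a law $P$ on $\mathbb R$. Let $R\ge1$ be the smallest number such that*
$$R^{-1}\le\frac{1+N(I)}{1+n_0P(I)}\le R$$
*for all closed half-lines $I$. Then $P(R>x)\le Ce^{-cx}$, with absolute constants.*

*Proof* By the quantile transform and reflection, it suffices to treat the number $N_t$ of uniform points in $[0,t/n_0]$. Let $x\ge10$.

If $1+N_t>x(1+t)$, then $N_k\ge(x-1)k$ for $k=\max(1,\lceil t\rceil)$. By Chernoff's bound this has probability at most $e^{-cxk}$. If $1+t>x(1+N_t)$, then $k=\lfloor t\rfloor>x-2$ and $N_k\le k/2$, which has probability at most $e^{-k/8}$. Sum over $k$. □

**Lemma 4** *Let $x\ge1$. Each of the following holds with probability at least $1-Ce^{-x}$, where $C$ is absolute.*

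*(a) For independent centered random functions $\varepsilon_i:[0,1]\to[-1,1]$ and a fixed symmetric matrix $A$,*
$$\Big|\sum_{i\ne k}A_{ik}\langle\varepsilon_i,\varepsilon_k\rangle\Big|\le C(\|A\|_F\sqrt x+\|A\|_{\rm op}x).$$

*(b) Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le b_0$ and $\Sigma=E\xi_1\otimes\xi_1$. Then $Z=\sum_{i\ne k}\langle\xi_i,\xi_k\rangle$ satisfies*
$$|Z-EZ|\le\tfrac12EZ+C(n\|\Sigma\|_{\rm HS}\sqrt x+n\|\Sigma\|_{\rm op}x+b_0^2x^2).$$

*Proof* (a) For each $y$, the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1) bounds the $L^x$ norm of $\sum_{i\ne k}A_{ik}\varepsilon_i(y)\varepsilon_k(y)$ by $C(\|A\|_F\sqrt x+\|A\|_{\rm op}x)$. Integrate over $y$ and apply the inequalities of Minkowski and Markov.

(b) We use the inequality of Giné et al. (2000); see also Giné and Nickl (2016, Theorem 3.4.8). Let $g$ be a bounded symmetric kernel with $Eg(\xi_1,z)=0$ for all $z$. Then, with probability at least $1-Ce^{-x}$,
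$$\Big|\sum_{i\ne k}g(\xi_i,\xi_k)\Big|\le C\Big[n\|g\|_2\sqrt x+n\|g\|_{L^2\to L^2}\,x+\{n\sup_zEg(\xi_1,z)^2\}^{1/2}x^{3/2}+\|g\|_\infty x^2\Big].$$
Take $g(z,z')=\langle z-\bar\xi,z'-\bar\xi\rangle$, where $\bar\xi=E\xi_1$. The four quantities involving $g$ are at most $\|\Sigma\|_{\rm HS}$, $\|\Sigma\|_{\rm op}$, $4b_0^2\|\Sigma\|_{\rm op}$ and $4b_0^2$. The third term is absorbed by the second and fourth.

The rest of $Z-EZ$ is $2(n-1)\sum_i\langle\xi_i-\bar\xi,\bar\xi\rangle$. Bernstein's inequality bounds it by
$$Cn\|\bar\xi\|\{(n\|\Sigma\|_{\rm op}x)^{1/2}+b_0x\}.$$
Since $EZ=n(n-1)\|\bar\xi\|^2$, the claim follows from the inequality between arithmetic and geometric means. □

### Proof of Theorem 1

**Step 1. Reduction to a divergence.** Choose $J$ uniformly. Let $\mathbb P_j$ be the law of the data given $J=j$, averaged over any other parameters. Let $\mathbb P_0$ be a law with $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\mathcal K$ for all $j$.

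If the data came from $\mathbb P_0$ independently of $J$, the event $\{J\in\mathcal S\}$ would have probability at most $p^{-1/2}$. The data processing inequality for this event gives
$$P(J\in\mathcal S)\le2(\mathcal K+\log2)/L.\tag{5}$$

**Step 2. The case $L\ge nu$.** Here $r\le L/n$. Use Example 2 with $\rho=aL/n$, and let the other predictors be independent fair coins. Let $\mathbb P_0$ correspond to $\rho=0$. Each observation contributes a $\chi^2$ divergence of $\rho$, so $\mathcal K\le aL$. Take $a$ small in (5).

**Step 3. The case $L<nu$.** Here $L/n\le r\le u$. Use Example 1 with all $\zeta_{jB}$ and $\sigma_Q$ independent and uniform. With probability tending to one, at least a third of the $\zeta_{JB}$ vanish. On that event,
$$\rho_J^*=\int\frac{g^2}{\pi_J(1-\pi_J)}\ge\frac{4^{-q}ar}{3}.\tag{6}$$

Let $\mathbb P_0$ be the same mixture with $g=0$. Given all the $(W_i,Y_i)$, the groups of predictor values indexed by $(j,B)$ are independent under each mixture. Only the groups of the active predictor differ in law.

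Fix $B$ and put $s_i=2Y_i-1$. Over the observations with $W_i\in B$, let $F_*$ be the product of Bernoulli laws with means $ar+u\psi_B(W_i)$. Let $F_g$ be the product with means $ar+s_ig(W_i)$. Put $g_\sigma=ar\sum_{Q\subset B^\circ}\sigma_Q\psi_Q$ and $\bar F=E_\sigma F_{g_\sigma}$.

The two laws of the group are $(F_*+\bar F)/2$ and $(F_*+F_0)/2$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, hence at most $\sum(\bar F-F_0)^2/F_*$, where the sum runs over outcomes.

With $v_B=(ar+u\psi_B)(1-ar-u\psi_B)\ge u\psi_B/2$, we have
$$\sum\frac{F_gF_{g'}}{F_*}=\prod_{i:W_i\in B}\Big\{1+\frac{(s_ig-u\psi_B)(s_ig'-u\psi_B)}{v_B}(W_i)\Big\}.$$
The expectation over the i.i.d. pairs $(W_i,s_i)$ is $(1+z_0+\int_Bgg'/v_B)^n$, where
$$z_0=\int_B\frac{u^2\psi_B^2}{v_B}\le2uH^q\le\frac Cn.$$
Moreover $\int_Bg_\sigma g_{\sigma'}/v_B=z_1\sum_{Q\subset B^\circ}\sigma_Q\sigma'_Q$, with $z_1\le2a^2r^2\ell^q/u$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
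$$\begin{aligned}E\sum\frac{(\bar F-F_0)^2}{F_*}&=E_{\sigma,\sigma'}\Big(1+z_0+z_1\sum_Q\sigma_Q\sigma'_Q\Big)^n-(1+z_0)^n\\&\le e^{nz_0}\big[\exp\{n^2z_1^2(H/\ell)^q/2\}-1\big]\le Ca^4LH^q.\end{aligned}$$
The last step uses (2) and $LH^q\le C$. Summing over the $H^{-q}$ cubes gives $\mathcal K\le Ca^4L$. For small $a$, (5) and (6) prove the theorem. □

### Proof of Theorem 2

The ratio $r/u$ is bounded by a negative power of $n$. So is $\eta^2/r$, because $(2\beta+q)^2<(\beta+q)(4\beta+q)$. Also $u^2\le\eta^2$ and $1/n\le\eta^2$. Put
$$V=n^2\ell^qu^2,\qquad\Delta=n^2\ell^qr^2.$$
By (2),
$$\sqrt{VL}\asymp\Delta\asymp L(u/r)^2,\qquad\Delta\le V,\qquad L\log n=o(\Delta).\tag{7}$$
In this proof, "with high probability" means with probability at least $1-Cn^{-2}$. No constant depends on $C_1$.

**Step 1. The response.** Let $\ell_0$ be the side of the cubes used for $\hat\mu$, and rescale $b$ to one of them. By Bernstein's inequality, with high probability each such cube has at most $Cn\ell_0^q$ pilot points and a Gram matrix $\sum b(W_i)b(W_i)^\top\succeq cn\ell_0^qI$. The bounded differences inequality gives
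$$\Big\|\sum b(W_i)\otimes\varepsilon_i\Big\|\le C(n\ell_0^q\log n)^{1/2}$$
in all these cubes, again with high probability. On each cube $\mu$ is within $C\ell_0^\beta$ of a polynomial. Hence, with high probability,
$$\sup_{w\in[0,1]^q}\|\hat\mu(w)-\mu(w)\|\le C\ell_0^\beta+C\{\log n/(n\ell_0^q)\}^{1/2}\le\eta.\tag{8}$$

**Step 2. Inactive predictors.** Condition on a pilot sample satisfying (8), and on the main values $(X_i,W_i)$ of an inactive predictor. Then $A$ is fixed, and the $\varepsilon_i$ are independent and centered. Write $\hat\varepsilon_i=\varepsilon_i+\delta_i$ with $\|\delta_i\|\le\eta$, and expand $U$ into three terms.

The term quadratic in $\varepsilon$ is bounded by Lemma 4(a), with $x=2L$ and $\|A\|_{\rm op}\le\|A\|_\infty$. The term quadratic in $\delta$ is at most $\eta^2|A|_1$. By Hoeffding's inequality, with probability at least $1-p^{-2}$ the cross term satisfies
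$$2\sum_i\Big\langle\varepsilon_i,\sum_kA_{ik}\delta_k\Big\rangle\le C\eta(L\|A\|_\infty|A|_1)^{1/2}\le\eta^2|A|_1+CL\|A\|_\infty .$$
These constants are absolute. Thus $U>\Theta$ has conditional probability at most $Cp^{-2}$, and a union bound proves part 1.

**Step 3. The pilot sample of an active predictor.** Fix a predictor as in part 2 and drop its index. Let $\bar P_B$ be its law given $W\in B$. By (4),
$$P_w(X\in I)+u\asymp\bar P_B(I)+u$$
for all $w\in B$ and all closed half-lines $I$.

With high probability every $B$ has $n_B\asymp1/u$ pilot points. Given the cube of each pilot observation, the values in $B$ are i.i.d. from $\bar P_B$, independently across cubes. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability both closed half-lines ending at $m_B$ have $\bar P_B$-mass at least $1/4$, for all $B$. They then have $P_w$-mass at least $c$. Lemma 2(a) gives
$$S_w(t)\le\min\{1,Cv/|t|\},\qquad v=D(X|w),\quad w\in B.\tag{9}$$

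Let $R_B$ be the variable of Lemma 3 for the pilot values in $B$. Then
$$cR_B^{-1}\{1+S_w(t)/u\}\le N_B(t)\le CR_B\{1+S_w(t)/u\},\qquad w\in B.\tag{10}$$
The $R_B$ are conditionally independent with uniformly exponential tails. A union bound, and Bernstein's inequality after truncation at $C\log n$, give with high probability
$$\max_BR_B\le C\log n,\qquad\sum_BR_B^2\le CH^{-q}.\tag{11}$$
The conditional mean of $R_B^{-2}$ is at least $c$. So, for any fixed numbers $a_B\in[0,C/n]$, Bernstein's inequality also gives with high probability
$$\sum_BR_B^{-2}a_B\ge c\sum_Ba_B-C\log n/n.\tag{12}$$
From now on we condition on a pilot sample satisfying (8)–(12), for the nonrandom $a_B$ chosen in Step 4.

**Step 4. The mean of $U$.** For $Q\subset B$ put
$$e_Q(t)=\big\|\ell^{-q}E[1\{W\in Q\}\,b_Q(W)\otimes\tau_t(X)\hat\varepsilon]\big\|^2,\qquad\mathcal E_Q=\int e_Q(t)\,\omega_B(t)\frac{dt}{|t|}.$$
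Then $EU\asymp n^2\ell^{2q}\sum_Q\mathcal E_Q$.

Fix $w\in Q$ with $v>0$; otherwise $\rho^2(w)=0$. For $w'\in Q$, (4) and (8) give
$$\|E_{w'}[\tau_t(X)\hat\varepsilon]-T_{w'}(t)\|\le\eta S_{w'}(t)\le C\eta\{S_w(t)+r\}.$$
By Lemma 2(c), $T_{w'}(t)$ is within $Cr$ of a polynomial on $Q$. By (C1), $\ell^{-q}E[1\{W\in Q\}b_Qb_Q^\top]\succeq I/M$. The coefficients of that polynomial therefore have norm at most $C\{e_Q(t)^{1/2}+r+\eta S_w(t)\}$. Hence
$$\|T_w(t)\|^2\le C\{e_Q(t)+r^2+\eta^2S_w(t)^2\}.$$

Let $\lambda\ge r$. Use this bound for $|t|\le v/\lambda$, and use $\|T_w(t)\|\le S_w(t)$ for the other $t$. By (9), the terms not involving $e_Q$ integrate to at most $Cv(r^2/\lambda+\eta^2+\lambda)\le Cv\lambda$. Lemma 2(b) and (C2) now give
$$\int_{|t|\le v/\lambda}e_Q(t)\,dt\ge cv\{\rho^2(w)-C_2\lambda\}.\tag{13}$$

By (9) and (10), $N_B(t)\le CR_B\{1+v/(u|t|)\}$. For $|t|\le v/u$, the second term of $\omega_B$ and (11) give
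$$\frac{\omega_B(t)}{|t|}\ge\frac{c\theta u}{R_Bv}\ge\frac{cr}{v}.$$
For $v/u<|t|\le v/r$, the first term gives $\omega_B(t)/|t|\ge cr/(R_B^2v)$. Apply (13) with $\lambda=u$ and with $\lambda=r$. The unknown scale $v$ cancels, and
$$\mathcal E_Q\ge cr\max\big\{\rho^2(w)-C_2u,\ R_B^{-2}(\rho^2(w)-C_2r)\big\}\qquad\text{for all }w\in Q.$$

Integrate over $w$. Use the first bound where $\rho^2(w)>2C_2u$, and the second where $2C_2r\le\rho^2(w)\le2C_2u$. Apply (12) with
$$a_B=\int_B\rho^2(w)\,1\{2C_2r\le\rho^2(w)\le2C_2u\}\,dw\le C/n.$$
Since $\log n/n=o(r)$, we obtain $\ell^q\sum_Q\mathcal E_Q\ge cr\rho^*$ whenever $\rho^*\ge4C_2r$. Thus, for $C_1\ge4C_2$,
$$EU\ge cC_1\Delta.\tag{14}$$

**Step 5. Fluctuations and threshold.** For a main observation in $B$, put $N=N_B(X-m_B)$ and $\omega=\omega_B(X-m_B)\le2$. If $X=m_B$, put $N=\infty$ and $\omega=0$.

The function $\omega_B$ is nondecreasing in $|t|$ on each side of zero. Also $\int_0^zt\,dt/(zz')\le1/2$ for $0<z\le z'$. Therefore
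$$|A_{ik}|\le C\min(\omega_i,\omega_k).\tag{15}$$

By (10), $N_B(t)\le z$ implies $S_w(t)\le CR_Buz$. The sets $I_t$ are nested on each side, so $P_w(N\le z)\le CR_Buz$. Finite values of $N$ are at most $n$. Summation by parts gives
$$E_wN^{-2}\le CR_Bu,\qquad E_wN^{-1}\le CR_Bu\log n.$$
As $\theta\log n\to0$, it follows that
$$E_w\omega\le CR_Bu,\qquad(E_w\sqrt\omega)^2\le Cu^2\log^4n+C\theta u\log^2n\le Cr\log^3n.\tag{16}$$
Put $\lambda_Q=nE[\omega1\{W\in Q\}]\le Cn\ell^quR_B$. By (2) and (11),
$$\max_Q\lambda_Q\le C\log n,\qquad\sum_Q\lambda_Q^2\le CV.$$

Let $\xi_i$ be any function of observation $i$ with values in an orthogonal sum of Hilbert spaces indexed by $Q$. Suppose it lies in the summand of the cube containing $W_i$, and $\|\xi_i\|^2\le C\omega_i$. Its second moment operator is then block diagonal, with block traces at most $C\lambda_Q/n$. Lemma 4(b) with $x=2\log n\le L$, together with (7), gives with high probability
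$$|Z-EZ|\le\tfrac12EZ+C\Delta,\qquad Z=\sum_{i\ne k}\langle\xi_i,\xi_k\rangle.\tag{17}$$
We apply (17) three times.

- Take $\xi_i=b_Q(W_i)\otimes\tau_\cdot(X_i)\otimes\hat\varepsilon_i$, with the middle factor in $L^2(\omega_B(t)dt/|t|)$. Then $Z=U$, and (14) gives $U\ge(cC_1-C)\Delta$.
- Take the scalar $\xi_i=\omega_i$. By (15), $\|A\|_F^2\le C(\sum_Q\lambda_Q^2+\Delta)\le CV$.
- Take the scalar $\xi_i=\sqrt{\omega_i}$. By (15) and (16), $|A|_1\le C\Delta r^{-1}\log^3n$, so $\eta^2|A|_1=o(\Delta)$.

Finally, (15) and Bernstein's inequality give, with high probability,
$$\|A\|_\infty\le C\max_Q\sum_{i:W_i\in Q}\omega_i\le C\log n.$$
By (7), $\Theta\le C\Delta$. Hence $U>\Theta$ when $C_1$ is large, which proves part 2. □

### Proof of Corollary 1

Since $\max\{r,L/n\}\asymp n^{-\kappa^*}$, Theorem 1 gives the negative statement. Theorem 2 gives the positive one when $\nu<q/(\beta+q)$.

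Otherwise $\kappa<1-\nu\le\beta/(\beta+q)$. Choose $\beta'<\beta$ with $\kappa<\beta'/(\beta'+q)<1-\nu$. Conditions (C1)–(C3) hold for $\beta'$ with a larger $M$, and $\nu<q/(\beta'+q)$. The rate for $\beta'$ is at most $n^{-\beta'/(\beta'+q)}=o(n^{-\kappa})$, so Theorem 2 applies with $\beta'$. □

### Proof of Theorem 3

Put $n_h=nh^q$, which is a positive power of $n$. Hats now refer to the weighted empirical law at $w$. With probability tending to one, the following hold at every $w=W_i$:

- at most $Cn_h$ observations lie within sup-distance $h$ of $w$;
- $\max_ka_k(w)\le C/n_h$;
- $c\le\hat D(Y|w)\le1$.

The first two follow from Chernoff's bound. For the third, the bounded differences inequality shows that the weighted empirical distribution function of $Y$ is within $o(1)$ of $\mu(w)$ in $L^2$. By (1), $D$ is Lipschitz in that norm.

**Step 1. Inactive predictors.** Let $\hat F$ be the weighted empirical distribution function of a predictor. Put $\phi_k=1\{X_k\le\cdot\}-\hat F\in L^2(\mathbb R)$ and
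$$\Gamma_{kl}(w)=a_ka_l\langle\phi_k,\phi_l\rangle/\hat D(X|w),\qquad\bar\Gamma=n^{-1}\sum_i\Gamma(W_i).$$
By (1),
$$\hat\rho^2(w)=\frac4{\hat D(Y|w)}\sum_{k,l}\Gamma_{kl}(w)\langle\Phi(Y_k),\Phi(Y_l)\rangle.\tag{18}$$
The rows of $\Gamma(w)$ sum to zero. The operator $\sum a_k\phi_k\otimes\phi_k$ has Hilbert–Schmidt norm $\hat D(X|w)/2$. Hence $0\preceq\Gamma(w)\preceq\mathrm{diag}(a_k)/2$, and $\|\bar\Gamma\|_{\rm op}\le C/n$.

Center (3) at a median $m$ of $\hat F$. For almost every $t$,
$$\sum_ka_k^2\phi_k(m+t)^2\le2\min\{\hat S(t)^2,\ \hat S(t)\max_ka_k\}.$$
Lemma 2(a) gives $\hat S(t)\le\min\{1,\hat D(X|w)/|t|\}$. Integrating yields $\mathrm{tr}\,\Gamma(w)\le C\log n/n_h$.

In (18) we may replace $\Phi(Y_k)$ by $\varepsilon_k+\mu(W_k)-\mu(w)$. By Lemma 1, $\|\mu(W_k)-\mu(w)\|^2\le Ch^\beta$ within the window. Apply Lemma 4(a) to $\bar\Gamma$ with $x=2L$, using $\|\bar\Gamma\|_F^2\le\|\bar\Gamma\|_{\rm op}\mathrm{tr}\,\bar\Gamma$. With probability tending to one,
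$$\max_{j\notin\mathcal A}\hat\rho_j^*\le C(\log n/n_h+L/n+h^\beta).\tag{19}$$

**Step 2. Active predictors when $\gamma>1/(\beta+q)$.** Now $n_hh^\beta$ is a negative power of $n$. Condition on the design and fix $w=W_i$ with $v=D(X|w)>0$. Center (3) at a median under $P_w$, so that $S_w(t)\le\min(1,v/|t|)$.

Let $t_1=vn_h\log n$. By (4), each observation in the window falls in $I_t$ with probability at most $C\min(1,v/|t|)$, for $|t|\le t_1$. So none falls in $I_{t_1}\cup I_{-t_1}$, except with probability at most $C/\log n$. Also,
$$E\int_{|t|\le t_1}|t|\hat S(t)^2dt\le C\int_{|t|\le t_1}\Big\{|t|\min\Big(1,\frac{v^2}{t^2}\Big)+\frac v{n_h}\Big\}dt\le Cv^2\log n.$$
By Lemma 2(a) and Markov's inequality, $\hat D(X|w)\le v\log n$ with probability at least $1-C/\log n$.

Next, $\hat G(t)=\sum_k a_k1\{X_k\in I_t\}\Phi(Y_k)-\hat S(t)\sum_ka_k\Phi(Y_k)$. Bound the variances of the three weighted averages using $a_k\le C/n_h$, and their biases using Lemma 1. This gives
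$$E\|\hat G(t)-G_w(t)\|^2\le C\{S_w(t)+1/n_h\}/n_h.$$
The integral of the right side over $|t|\le vn_h$ is at most $Cv\log n/n_h$. The integral of $\|G_w(t)\|^2$ over the other $t$ is at most $2v/n_h$. Thus Lemma 2(b) and Markov's inequality give, with probability at least $1-C/\log n$,
$$\hat\rho^2(w)\ge\{c\rho^2(w)-C\log^2n/n_h\}/\log n.$$

By Markov's inequality again, with probability tending to one the indices $i$ at which this fails carry at most half of $\sum_i\rho^2(W_i)$. That sum exceeds $n\rho^*/2$ with probability tending to one. Since $\kappa<1-q\gamma$, we obtain $\hat\rho^*\ge cn^{-\kappa}/\log n$. This exceeds (19), and a union bound over $\mathcal A$ proves part 1.

**Step 3. Active predictors with small scores.** In the examples, (18) gives $\hat\rho^*\asymp\sum_{k,l}\bar\Gamma_{kl}s_ks_l$, where $s_k=2Y_k-1$.

Suppose $\gamma<1/(\beta+q)$ and use Example 3. As $nh^{\beta+q}$ is a positive power of $n$, with probability tending to one every window gives positive weight to both values of $Z$. On that event, for fixed $n$, the score of $Z+\delta Y$ converges to the score of $Z$ as $\delta\to0$.

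For the binary predictor $Z$ we have $\mathrm{tr}\,\Gamma(w)\le\max_ka_k/2$, and the signs $s_k$ are independent of $\bar\Gamma$. Its score is therefore $O_P(1/n_h)$. Choosing $\delta=\delta_n$ small enough gives $\hat\rho_J^*=O_P(1/n_h)$.

If instead $\kappa\ge1-q\gamma$, use Example 2 with $\rho=1/n_h\ge n^{-\kappa}$. With probability tending to one, all weighted variances exceed $1/8$. Each weighted covariance has conditional second moment $O(1/n_h)$. Again $\hat\rho_J^*=O_P(1/n_h)$.

**Step 4. Inactive predictors with large scores.** Let the other predictors be independent of everything else, with law $F$ on $[0,1]$ given by
$$1-F(x)=\min\{1,1/(\lambda x)\},\qquad0<x<1,$$
for a fixed large $\lambda$. Then $\int F(1-F)\ge(\log\lambda-1)/\lambda$, while $D^2(X|w)\le8(\log\lambda+1)/\lambda^2$. So the ratio $\Lambda=\int F(1-F)/D(X|w)$ tends to infinity with $\lambda$.

By the bounded differences inequality, uniformly over $w=W_i$ and in probability,
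$$\hat D(X|w)\to D(X|w),\qquad\frac{\sum_ka_k^2\|\phi_k\|^2}{\sum_ka_k^2}\to\int F(1-F).$$
Since $\sum_ka_k^2\ge c/n_h$, we have $\mathrm{tr}\,\bar\Gamma\ge c\Lambda/n_h$ with probability tending to one. Given $\bar\Gamma$, the form $\sum\bar\Gamma_{kl}s_ks_l$ has mean $\mathrm{tr}\,\bar\Gamma$ and variance at most
$$2\|\bar\Gamma\|_F^2\le C\,\mathrm{tr}\,\bar\Gamma/n=o\{(\mathrm{tr}\,\bar\Gamma)^2\}.$$
Hence each inactive score exceeds $c\Lambda/n_h$ with probability tending to one. By Markov's inequality, more than $p/2$ of them do so with probability tending to one. The constant $\Lambda$ can be taken arbitrarily large, so Step 3 proves part 2. □
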